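# Learning convex polyhedra with margin: a cubic tradeoff between examples and time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlieb, Kaufman, Kontorovich and Nivasch learn an intersection of $t$ halfspaces with margin $\gamma$ from about $t/\gamma^2$ examples, in time whose exponent is about $1/\gamma^2$. We show that their theorem is one end of a curve. For every $1\le\alpha\le\gamma^{-1/2}$, about $t^{\alpha}/\gamma^2$ examples suffice to learn in time $t^{O(1/(\alpha^3\gamma^2))}$ times the dimension. With an extra logarithmic factor in the exponent of the sample size, the hypothesis can be a spectrahedron that separates the data with margin. In particular, a convex hypothesis can be learned in time $t^{O(1/\sqrt\gamma)}$ times the dimension.

We also prove lower bounds. Up to logarithmic factors in the exponent, the fast end of the curve is optimal for statistical queries, and the whole curve is optimal for weak learning by correlational queries.

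## 1 Introduction

Convex polyhedra are among the basic geometric concepts of the PAC model [Val84]. One halfspace can be fitted to data by linear programming, but fitting an intersection of two is NP-hard [Meg88]. It is therefore common to assume that the data lie in the unit ball of $\mathbb R^d$ and that the $t$ halfspaces of the target separate them with margin $\gamma$. One then seeks a sample size independent of $d$ and a running time polynomial in $d$.

Arriaga and Vempala [AV06] gave such an algorithm, with running time exponential in $t/\gamma^2$. Gottlieb, Kaufman, Kontorovich and Nivasch [GKKN, Theorems 3.3 and 3.5] removed $t$ from the exponent. They reach error $\varepsilon$ from $m=\tilde O(t/(\gamma^2\varepsilon))$ examples in time
$$m^{O(\gamma^{-2}\log(1/\gamma))},$$
and return a polyhedron with $O(t\log m)$ halfspaces and margin $\gamma/4$. Chubanov [Chu23] removed the logarithm from the exponent, using a much larger sample.

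Polynomial threshold functions give faster algorithms. Klivans and Servedio [KS08] obtained the running time
$$d\cdot\min\left\{(t/\gamma)^{O(t\log t\log(1/\gamma))},\ \left(\tfrac{\log t}{\gamma}\right)^{O(\log t/\sqrt\gamma)}\right\}.$$
Goel and Klivans [GK19] obtained $t^{O(1/\gamma)}$, and remarked that the kernel Perceptron brings the exponent down to $O(1/\sqrt\gamma)$. These algorithms give up both attractive features of [GKKN]: their sample bounds are about as large as their running times, and their hypotheses need not be convex.

**Our results.** Our main theorem (Theorem 3.2) says that multiplying the exponent of the sample size by $\alpha$ divides the exponent of the running time by $\alpha^3$. The case $\alpha=1$ recovers the learning guarantee of [GKKN], up to logarithmic factors in the sample size. For $\alpha=\gamma^{-1/3}$, the running time is already $t^{O(1/\gamma)}$.

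We then show that the same running times can be achieved with convexity and margin (Theorems 4.1 and 4.4). The hypothesis is a *spectrahedron*, the solution set of a linear matrix inequality. Polyhedra are the case of diagonal matrices. This lowers the exponent for learning with a convex hypothesis from $1/\gamma^2$ to $1/\sqrt\gamma$. For fixed $t$, the dependence on $1/\gamma$ becomes quasi-polynomial.

In the table, $\varepsilon$ and $\delta$ are constant, the dependence on $d$ is omitted, and $1\le\alpha\le\gamma^{-1/2}$.

| | Examples | Time | Hypothesis |
|---|---|---|---|
| [GKKN] | $\tilde O(t/\gamma^2)$ | $(t/\gamma)^{O(\gamma^{-2}\log(1/\gamma))}$ | polyhedron |
| [Chu23] | $(t/\gamma)^{O(1/\gamma^2)}$ | $(t/\gamma)^{O(1/\gamma^2)}$ | polyhedron |
| [GK19], remark | $t^{O(1/\sqrt\gamma)}$ | $t^{O(1/\sqrt\gamma)}$ | polynomial threshold |
| Theorem 3.2 | $\tilde O(t^\alpha/\gamma^2)$ | $t^{O(1/(\alpha^3\gamma^2))}$ | majority vote |
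| Theorem 4.4 | $t^{O(\alpha\log(2/(\alpha^2\gamma)))}$ | $t^{O(1/(\alpha^3\gamma^2))}$ | spectrahedron |
| Theorem 4.4 | $\gamma^{-O(t\log t\log(1/\gamma))}$ | $\gamma^{-O(t\log t\log(1/\gamma))}$ | spectrahedron |

Two lower bounds accompany the algorithms (Theorem 3.1). For $t\ge\gamma^{-1/2}$, every statistical query learner has complexity $t^{\Omega(1/(\sqrt\gamma\log(1/\gamma)))}$. For correlational queries, which are all that our weak learner uses, the power $3$ in $\alpha^3$ cannot be increased.

The speedups require more examples than [GKKN], and the faster algorithms do not return polyhedra. At $\alpha=\gamma^{-1/2}$ the running time equals the known one for non-convex hypotheses. What is new at that point is the convexity, the margin and the lower bound.

**Related work.** Patel and Vempala [PV26] learn in time $2^{O(\sqrt{d\log(1/\gamma)\log t})}$ times a polynomial, and a variant of their algorithm returns a polyhedron. This is better than our bounds when $d$ is small. When $d$ is large, projecting their sample of size $m$ to dimension $O(\gamma^{-2}\log m)$ leads back to the exponent $1/\gamma^2$.

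Several of our ingredients are borrowed. The idea of drawing Gaussian vectors until one happens to correlate with a target normal comes from Alman, Patel and Servedio [APS26]. Chebyshev and rational approximations were applied to this problem in [KS08], the latter following [New64, BRS95]. Daniely [Dan15] combined localization with polynomial approximation for a single halfspace. Our matrix inequality is modelled on the localizing matrices of [Las01], and Perceptron algorithms for conic constraints appear in [BFV09].

Earlier statistical query lower bounds [KSh07, Tie24, PV26] have a margin that shrinks as the instance grows. From that line of work we take the use of parities and of a polynomial lift. We add an error-correcting code, which keeps the margin fixed as $t\to\infty$. The correlational bound also uses the pattern matrix construction of Sherstov [She11].

## 2 Preliminaries

**Notation.** Instances lie in the Euclidean unit ball of $\mathbb R^d$ and have labels $\ell\in\{-1,1\}$. We assume $t\ge2$ and $0<\gamma\le1/2$, and put $\kappa=\gamma/2$. The notation $\tilde O$ hides powers of $\log(t/(\gamma\varepsilon\delta))$. For a polynomial $q$, $\|q\|_1$ is the sum of the absolute values of its coefficients. Running times are expected times, with real arithmetic and Gaussian sampling at unit cost.

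**Fat polyhedra.** A labelled set $S$ is *consistent with a $\gamma$-fat $t$-polyhedron* if there are unit vectors $w_i$ and reals $b_i$, $i\in[t]$, such that $\min_i(w_i\cdot x+b_i)$ is at least $\gamma$ on positive points and at most $-\gamma$ on negative points. An algorithm *learns* these polyhedra if, for every distribution supported on such a set, it reaches error $\varepsilon$ with probability $1-\delta$.

A sample with only one label is fitted by a constant, so we assume that both labels occur. A halfspace that excludes no negative point with margin $\gamma$ can be replaced by a copy of one that does. After this, $|b_i|\le1-\gamma$ for all $i$. Put
$$\bar x=\frac{(x,1)}{\sqrt2},\qquad a_i=-\frac{(w_i,b_i)}{\sqrt2},\qquad y_i(x)=a_i\cdot\bar x=-\frac{w_i\cdot x+b_i}{2}.$$
On $S$, the quantities $\|\bar x\|$, $\|a_i\|$ and $|y_i(x)|$ are at most $1$. A positive point has $y_i\le-\kappa$ for all $i$. A negative point has $y_i\ge\kappa$ for some $i$.

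**Spectrahedra.** A *spectrahedron of order $s$* is a set
$$\Big\{x\in\mathbb R^d: M_0+\sum_{j=1}^d x(j)M_j\succeq0\Big\},$$
where the $M_j$ are symmetric $s\times s$ matrices. It is convex, and membership is decided by symmetric Gaussian elimination. Under intersection, orders add.

A convex set $K$ *separates $S$ with gap $\gamma$* if it contains all positive points and is at distance more than $\gamma$ from every negative point. The $(\gamma/2)$-neighbourhood of $K$ is then a convex classifier with margin $\gamma/2$ on both sides.

**Generalization.** Fix a rule that turns strings of labelled points and separator symbols into classifiers. A classifier has a *compression of size $k$* if the rule produces it from a string of length at most $k$ whose points belong to the sample.

**Lemma 2.1** ([BEHW87, LW86]). *For $m$ independent examples, each of the following holds with probability at least $1-\delta$.*

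1. *Every consistent member of a fixed finite class $\mathcal H$ has error at most $(\ln|\mathcal H|+\ln(1/\delta))/m$.*
2. *For fixed $k<m$, every consistent classifier with a compression of size $k$ has error at most $(k\ln(m+2)+\ln(1/\delta))/(m-k)$.*

**Gaussian guesses.** Let $\Phi$ be the standard normal distribution function. For $g\sim N(\lambda a_i,I)$ we have
$$\Pr[g\cdot\bar x\ge0]=\Phi\big(\lambda y_i(x)/\|\bar x\|\big).\tag{1}$$
The learner does not know $a_i$, but it can imitate this distribution at a cost independent of $d$.

**Lemma 2.2.** *An event of probability $\theta$ under $N(u,I)$ has probability at least $\theta^2e^{-\|u\|^2}$ under $N(0,I)$.*

*Proof.* The likelihood ratio $e^{u\cdot g-\|u\|^2/2}$ has second moment $e^{\|u\|^2}$ under $N(0,I)$. Apply the Cauchy–Schwarz inequality. ∎

We also use the reverse Markov inequality:
$$Z\le A\ \text{ and }\ \mathbb EZ\ge2\theta>0\quad\Longrightarrow\quad\Pr[Z\ge\theta]\ge\theta/A.\tag{2}$$

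## 3 Trading examples for time

We first establish what query algorithms cannot do, and then give the algorithm.

### 3.1 Hardness

A *statistical query* [Kea98] of tolerance $\tau$ is a function $h(x,\ell)\in[-1,1]$. It may be answered by any number within $\tau$ of $\mathbb Eh$. The query is *correlational* if it has the form $\ell\,h(x)$.

**Theorem 3.1.** *Let $k\ge480$ be an integer with $120k^2\gamma\le1$, and let $t>k$. Put*
$$L=\lfloor\log_{k+1}t\rfloor,\qquad\tau=2^{-kL/80}=t^{-\Theta(k/\log k)}.$$
*Suppose that an algorithm using queries of tolerance $\tau$ learns $\gamma$-fat $t$-polyhedra, in every dimension, to error below $1/2-\tau$ with probability at least $1/2$. Then the following hold in dimension $O(\gamma^{-2}\log t)$.*

1. *It needs at least $1/(4\tau)$ queries. For the largest admissible $k$, we have $1/\tau=t^{\Omega(1/(\sqrt\gamma\log(1/\gamma)))}$.*
2. *If its queries are correlational, it needs $t^{\Omega(1/(k^3\gamma^2\log k))}$ of them.*

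*Proof.* We begin with a code. Let $\beta$ be the number of vectors in $\mathbb F_2^L$ of weight at most $L/10$. The binary entropy of $1/10$ is below $1/2$, so $\beta<2^{L/2}$. Let $U$ be a maximal subspace whose nonzero vectors all have weight above $L/10$.

By maximality, every vector is within distance $L/10$ of $U$. Hence $|U|\beta\ge2^L$, which gives $|U^\perp|\le\beta$ and $|U^\perp|\beta<2^L$. So some vector $e$ is at distance more than $L/10$ from $U^\perp$. Put $C_{-1}=U^\perp$ and $C_1=e+U^\perp$. These cosets are at distance more than $L/10$ from each other.

Let $\sigma=(\sigma_1,\dots,\sigma_L)$ be nonempty subsets of $[k]$. For $\xi=(\xi_1,\dots,\xi_L)$ with $\xi_j\in\{\pm1\}^k$, let $z_j$ count the entries $-1$ of $\xi_j$ in the positions $\sigma_j$. The distribution $\mathcal D_\sigma$ picks a uniform label $\ell$, and then a uniform $\xi$ subject to $z\bmod2\in C_\ell$. Given $\ell$, the density of $\xi$ relative to the uniform distribution has the form
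$$1+\sum_{u\in U\setminus\{0\}}\pm\chi_{u,\sigma}(\xi),\qquad\chi_{u,\sigma}(\xi)=\prod_{j:u_j=1}\ \prod_{l\in\sigma_j}\xi_j(l).\tag{3}$$

To obtain a polyhedron, let $K=4k^2L$ and
$$\zeta=\bigoplus_{j=1}^L(\xi_j,1^k)^{\otimes2}\in\{\pm1\}^K.$$
Consider an integer vector $c$ with $0\le c_j\le|\sigma_j|$ and $c\bmod2\in C_{-1}$. There are at most $(k+1)^L\le t$ such vectors. Since $|2c_j-|\sigma_j||\le k$, we can write
$$2(c_j-z_j)=\sum_{l\in\sigma_j}\xi_j(l)+2c_j-|\sigma_j|=v_j\cdot(\xi_j,1^k)$$
for a fixed $v_j\in\{0,\pm1\}^{2k}$. The vector $W_c=\bigoplus_jv_j^{\otimes2}\in\{0,\pm1\}^K$ then satisfies
$$W_c\cdot\zeta=4\sum_j(c_j-z_j)^2.$$
On a negative example this vanishes for $c=z$. On a positive example it is at least $4L/10=K/(10k^2)$ for every $c$. So the points $\zeta/\sqrt K$ are consistent with a $t$-polyhedron of margin $1/(20k^2)\ge\gamma$.

*First item.* Let $\mathcal D_0$ make $\xi$ and $\ell$ independent and uniform, and choose $\sigma$ uniformly. For fixed nonzero $u\in U$, the character $\chi_{u,\sigma}$ is uniform on a set of at least $2^{(k-1)L/10}$ characters. By Parseval's identity, the corresponding Fourier coefficient of any function bounded by $1$ has expected absolute value at most $2^{-(k-1)L/20}$. By (3), every fixed query satisfies
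$$\mathbb E_\sigma\big|\mathbb E_{\mathcal D_\sigma}h-\mathbb E_{\mathcal D_0}h\big|\le2^{L-(k-1)L/20}\le\tau^2.$$
Thus the answer $\mathbb E_{\mathcal D_0}h$ is valid except with probability $\tau$ over $\sigma$.

Let the oracle give this answer whenever it is valid. Fix the algorithm's coins and follow the run in which all $Q$ queries receive this answer. That run does not depend on $\sigma$. Regard the error of its output as one more query, whose value under $\mathcal D_0$ is $1/2$. A union bound shows that the algorithm succeeds with probability at most $(Q+1)\tau$. As $\tau\le1/64$, we get $Q\ge1/(4\tau)$.

*Second item.* Fix $\sigma_j=[k]$ for all $j$. For $A\subseteq[K]$, put $\mu(A)=\mathbb E[\ell\prod_{j\in A}\zeta_j]$. The product is a character of $\xi$ of degree at most $2|A|$, whereas the nonconstant characters in (3) have degree above $kL/10$. Hence
$$\mu(A)=0\quad\text{whenever }|A|\le r:=kL/20.$$

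Let $\nu=\lfloor(20k^2\gamma)^{-2}\rfloor\ge36$, and choose a uniform secret $\omega\in\{\pm1\}^{K\times\nu}$. To generate an example, draw $(\zeta,\ell)$ as above and an independent uniform $\iota\in[\nu]^K$. The point $x\in\mathbb R^{K\times\nu}$ has entries $x_{j,\iota_j}=\zeta_j\omega_{j,\iota_j}/\sqrt K$ and zeros elsewhere. The vector with entries $W_c(j)\omega_{j,l}$ has norm at most $\sqrt{K\nu}$, and its inner product with $x$ is $W_c\cdot\zeta/\sqrt K$. So the margin is at least $1/(20k^2\sqrt\nu)\ge\gamma$.

Fix $h(x)\in[-1,1]$. For each $\iota$, view it as a function $h_\iota$ of the $K$ signs appearing in $x$. Its correlation with the label is
$$F(\omega)=\sum_{|A|>r}\mu(A)\,\mathbb E_\iota\Big[\hat h_\iota(A)\prod_{j\in A}\omega_{j,\iota_j}\Big].$$
This is a multilinear polynomial in $\omega$. Its monomials are indexed by the pairs $(A,\iota_A)$ and have coefficients $\mu(A)\nu^{-|A|}\,\mathbb E[\hat h_\iota(A)\mid\iota_A]$. For fixed $A$, the squares of these coefficients sum to at most $\nu^{-|A|}\mathbb E_\iota\hat h_\iota(A)^2$.

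The hypercontractive inequality [OD14, Chapter 9] states that for $q\ge2$ and uniform signs,
$$(\mathbb E|F|^q)^{2/q}\le\sum_J(q-1)^{|J|}\hat F(J)^2.$$
With $q=\nu/16$, Parseval's identity gives
$$(\mathbb E|F|^q)^{2/q}\le\sum_{|A|>r}16^{-|A|}\,\mathbb E_\iota\hat h_\iota(A)^2\le16^{-r}.$$
Hence $\Pr[|F|>2^{-r}]\le2^{-rq}$. Since $2^{-r}\le\tau$, we can repeat the preceding union bound with all answers equal to zero. It gives $Q+1\ge2^{rq-1}$, where $rq=kL\nu/320=\Omega(\log t/(k^3\gamma^2\log k))$. ∎

Taking $k=\Theta(\alpha\log2\alpha)$, when this is admissible, shows that tolerance $t^{-\alpha}$ forces $t^{\Omega(1/(\alpha^3\gamma^2\log^42\alpha))}$ correlational queries. We now match this up to the logarithms.

### 3.2 Algorithms

By (1), a lucky Gaussian vector turns each point into a coin whose bias has the sign of $y_i(x)$. A guess of strength $\lambda$ costs about $e^{\lambda^2}$ trials, and it magnifies the margin from $\gamma$ to about $\lambda\gamma$. A Chebyshev polynomial of degree $D\approx\log t/\sqrt{\lambda\gamma}$ in the bias then detects a violated halfspace. Each power of the bias is the expected parity of independent coins, so $O(D)$ guesses suffice. The total cost is $e^{O(D\lambda^2)}$, and the choice $\lambda=1/(\alpha^2\gamma)$ gives the cubic law.

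**Theorem 3.2.** *For every $1\le\alpha\le\gamma^{-1/2}$, $\gamma$-fat $t$-polyhedra can be learned from*
$$m=\tilde O\Big(\frac{t^\alpha}{\gamma^2\varepsilon}\Big)\ \text{ examples, in time }\ \tilde O(d/\varepsilon)\cdot t^{O(1/(\alpha^3\gamma^2))}.$$

The proof uses two lemmas. The first describes a Chebyshev polynomial in a form that will also serve in Section 4.

**Lemma 3.3.** *Let $\alpha\ge1$ and $D=\lceil\alpha\log_2(2t+1)\rceil$. There is a polynomial $q$ of degree $D$, with nonnegative coefficients and $\|q\|_1\le8^D$, such that $p(s)=s\,q(s)^2$ satisfies:*

1. *$-1\le p(s)\le0$ for $-1\le s\le0$;*
2. *$|p(s)|\le e^{6Ds^2}$ for all $s\le0$;*
3. *$p(s)\ge t^2$ for $s\ge1/(4\alpha^2)$.*

*Proof.* Take
$$q(s)=\sum_{j=0}^D\binom{2D+1}{2j+1}s^j(1+s)^{D-j}.$$
The binomial coefficients sum to $4^D$, so $\|q\|_1=q(1)\le8^D$. The multiple-angle formulas give
$$p(-\sin^2\theta)=-\sin^2((2D+1)\theta),\qquad p(\sinh^2\theta)=\sinh^2((2D+1)\theta).$$
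The first identity proves item 1, and also item 2 on $[-1,0]$. For $s\le-1$ we have $|q(s)|\le(4|s|)^D$, so $|p(s)|\le16^D|s|^{3D}\le e^{6Ds^2}$.

If $\sinh\theta\ge1/(2\alpha)$, then $e^\theta\ge1+1/(2\alpha)\ge2^{1/(2\alpha)}$. Hence $\sinh((2D+1)\theta)\ge(2^{D/\alpha}-1)/2\ge t$, which proves item 3. ∎

For the rest of this section, put
$$k=2D+1,\qquad\lambda=\frac1{\alpha^2\gamma},\qquad\theta=\frac1{2(1+t\,64^D)},\qquad\pi=\theta^2e^{-k\lambda^2}.$$
Then $1/\theta=t^{O(\alpha)}$. Since $\alpha\le1/(\alpha^3\gamma^2)$, we also have $1/\pi=t^{O(1/(\alpha^3\gamma^2))}$. A tuple $(g_1,\dots,g_k)$ of vectors in $\mathbb R^{d+1}$ defines $2(k+1)$ *candidates*,
$$h(x)=\pm\prod_{l=1}^j\operatorname{sign}(g_l\cdot\bar x),\qquad0\le j\le k,$$
where $\operatorname{sign}(0)=1$.

**Lemma 3.4.** *Let $\mu$ be any distribution on a set $S$ consistent with a $\gamma$-fat $t$-polyhedron. With probability at least $\pi$, a tuple of independent standard Gaussian vectors has a candidate $h$ with $\mathbb E_\mu[\ell h(x)]\ge\theta$.*

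*Proof.* Let $s_i(x)=\mathbb E\operatorname{sign}(g\cdot\bar x)\in[-1,1]$ for $g\sim N(\lambda a_i,I)$. By (1), positive points have $s_i\le0$ for all $i$. The normal density exceeds $1/3$ on $[0,1/2]$, so $y_i(x)\ge\kappa$ implies
$$s_i(x)\ge2\Phi\Big(\frac1{2\alpha^2}\Big)-1\ge\frac1{3\alpha^2}.$$

Consider $F=1-\sum_ip(s_i)$. By Lemma 3.3, $F\ge1$ on positive points, and $F\le1-t^2+(t-1)\le-1$ on negative points. Thus $\mathbb E_\mu[\ell F]\ge1$.

Now $F$ is a linear combination of the powers $s_i^j$ with $0\le j\le k$, and the absolute values of its coefficients sum to at most $1+t\,64^D$. So $|\mathbb E_\mu[\ell s_i^j]|\ge2\theta$ for some $i$ and $j$.

Draw $g_1,\dots,g_k$ independently from $N(\lambda a_i,I)$. The product of the first $j$ signs has expectation $s_i(x)^j$. So one of the candidates has expected correlation at least $2\theta$. By (2), its correlation is at least $\theta$ with probability at least $\theta$. The mean of the whole tuple has squared norm at most $k\lambda^2$, and Lemma 2.2 finishes the proof. ∎

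In particular, $O(k/\pi)$ correlational queries of tolerance $\theta/4$ find a hypothesis with correlation at least $\theta/2$, with probability $0.99$. This is the counterpart of the second item of Theorem 3.1.

**Proof of Theorem 3.2.** We boost on a sample of size $m$, as in [FS97]. Let $r=\lfloor2\theta^{-2}\ln m\rfloor+1$. Independently of the sample, draw $r$ batches, each consisting of $M=\lceil\pi^{-1}\ln(2r/\delta)\rceil$ standard Gaussian tuples.

Start with weight $1$ on each example. In round $j$, search batch $j$ for a candidate $h_j$ whose correlation under the normalized weights is at least $\theta$. Then multiply the weight of each example $(x,\ell)$ by $e^{-\theta\ell h_j(x)}$. Batch $j$ is independent of the weights at the start of its round. So by Lemma 3.4, all searches succeed with probability at least $1-\delta/2$.

Each round multiplies the total weight by at most $\cosh\theta-\theta\sinh\theta\le1-\theta^2/2$. After $r$ rounds the total is below $1$. Every example then has $\ell\sum_jh_j(x)>0$, so the majority vote is consistent.

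Given the batches, the vote belongs to a fixed class of size at most $(2(k+1)M)^r$. We have $r=t^{O(\alpha)}\log m$ and $\ln(1/\pi)=O(\gamma^{-2}\log t)$. By Lemma 2.1, there is an absolute constant $c\ge1$ such that $m=\tilde O(t^{c\alpha}/(\gamma^2\varepsilon))$ examples suffice. The time is $O(rMkmd)$. This is within the stated bound, because $1/(\alpha^3\gamma^2)\ge\gamma^{-1/2}\ge\alpha$. Running the algorithm with parameter $\alpha/c$ proves the theorem for $\alpha\ge c$.

For $1\le\alpha<c$, we need $\tilde O(t/(\gamma^2\varepsilon))$ examples and an exponent $O(1/\gamma^2)$. This case is a routine variant of the algorithms of [GKKN, Chu23], and is included for completeness.

Let $N$ be the set of negative points not yet excluded, and start from $u=0$. Let $x^+$ be a positive point minimizing $u\cdot x^+$. If the halfspace $\{z:u\cdot z\ge u\cdot x^+\}$ excludes at least $|N|/(2t)$ points of $N$, accept it. Otherwise pick a uniform point $x\in N$ that it does not exclude, add $x^+-x$ to $u$, and repeat.

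Fix $i$ such that $y_i\ge\kappa$ on at least $|N|/t$ points of $N$. Each update picks one of these points with probability at least $1/(2t)$. Such an update increases $u\cdot w_i$ by at least $2\gamma$ and $\|u\|^2$ by at most $4$. So a run cannot begin with more than $\gamma^{-2}$ such updates. It follows that a halfspace is accepted within $\gamma^{-2}$ updates with probability at least $(2t)^{-1/\gamma^2}$. We restart if this fails.

After $O(t\log m)$ accepted halfspaces, no negative point remains. Their intersection has a compression of size $O(t\gamma^{-2}\log m)$, and Lemma 2.1 gives the sample bound. ∎

## 4 Computing and learning separating spectrahedra

The vote of Section 3 need not be convex, and comes with no margin guarantee. In this section we recover both properties.

**Theorem 4.1.** *Let $S$ be a set of $n$ labelled points consistent with a $\gamma$-fat $t$-polyhedron. In time $T\cdot dn\log n$ one can compute a spectrahedron that separates $S$ with gap $\gamma$, has order at most $s\log n$, and has a compression of size $s\log n$. Either of the following choices is possible.*

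1. *For any $1\le\alpha\le\gamma^{-1/2}$,*
$$s=t^{O(\alpha\log(2/(\alpha^2\gamma)))},\qquad T=t^{O(1/(\alpha^3\gamma^2))}.$$
*In particular, one can have $s=T=t^{O(1/\sqrt\gamma)}$.*
2. *$s=T=\gamma^{-O(t\log t\log(1/\gamma))}$.*

Containing a point is a convex constraint on the matrices that define a spectrahedron. Excluding a point is not, because one must choose a vector on which the matrix is negative. We will make this choice in advance, as a function of the point alone. The whole problem then becomes convex.

Let $C$ be a nonempty set of negative points, and write $y(x)=(y_1(x),\dots,y_t(x))$. A *$(D,B)$-certificate* for $C$, where $B\ge D+1$, is a list of $t$-variate polynomials $q_1,\dots,q_t$ of degree at most $D$ such that
$$\sum_i\|q_i\|_1^2\le B,\qquad\frac1{|C|}\sum_{x\in C}\sum_iy_i(x)\,q_i(y(x))^2\ge1.\tag{4}$$
The algorithm is given $D$ and $B$, but not the certificate.

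**Lemma 4.2.** *There is a randomized procedure that runs in time $dnB^{O(1)}$ and either fails or returns:*

- *a spectrahedron $K$ containing all positive points, whose order and compression size are at most $64B^4$;*
- *at least $|C|/(6B^2)$ points of $C$ at distance more than $\gamma$ from $K$.*

*If $C$ has a $(D,B)$-certificate, the procedure fails with probability at most $1/2$.*

*Proof.* Let $H=\bigoplus_{j=0}^D(\mathbb R^{d+1})^{\otimes j}$ and
$$\psi(x)=(D+1)^{-1/2}\bigoplus_{j=0}^D\bar x^{\otimes j},$$
so that $\|\psi(x)\|\le1$ on $S$. For a linear map $\Theta$ from $\mathbb R^{d+1}$ to the symmetric operators on $H$, put
$$M_\Theta(z)=I+\Theta\bar z,\qquad K_\Theta=\{z\in\mathbb R^d:M_\Theta(z)\succeq0\}.$$
We give these maps the Frobenius inner product. The map $E_{z,v}:u\mapsto(u\cdot\bar z)\,vv^\top$ satisfies $\langle\Theta,E_{z,v}\rangle=v^\top(\Theta\bar z)v$. Moreover, $\|E_{z,v}\|^2\le2$ when $\|z\|\le3/2$ and $\|v\|\le1$.

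For $x\in C$, the function $h_x(z)=\psi(x)^\top M_\Theta(z)\psi(x)$ is affine in $z$ and nonnegative on $K_\Theta$. Let $x'$ maximize it over the closed ball of radius $\gamma$ about $x$, with $x'=x$ if $h_x$ is constant. Call $x$ *cut* if $h_x(x')<0$. A cut point is at distance more than $\gamma$ from $K_\Theta$.

*The procedure.* Put $\Lambda=2B^2$, start from $\Theta=0$, and repeat the following steps.

1. If some positive point $x$ lies outside $K_\Theta$, find a unit vector $v$ with $v^\top M_\Theta(x)v<0$, and set $G=E_{x,v}$.
2. Otherwise, if at least $|C|/(3\Lambda)$ points of $C$ are cut, return them and $K_\Theta$.
3. Otherwise, pick $x\in C$ uniformly and set $G=-E_{x',\psi(x)}$.

After step 1 or 3, replace $\Theta$ by $\Theta+G/4$, and scale it down to norm $\Lambda$ if its norm is larger. Fail if more than $16\Lambda^2=64B^4$ updates are needed.

*Convergence.* A monomial $y_{i_1}(x)\cdots y_{i_j}(x)$ equals $\langle a_{i_1}\otimes\dots\otimes a_{i_j},\bar x^{\otimes j}\rangle$. So a certificate gives vectors $\phi_i\in H$ with
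$$\langle\phi_i,\psi(x)\rangle=q_i(y(x)),\qquad\|\phi_i\|^2\le(D+1)\|q_i\|_1^2.$$
Define $\Theta^*$ by
$$\Theta^*\bar z=\sum_i(w_i\cdot z+b_i-\gamma)\,\phi_i\phi_i^\top.$$
Since $|b_i-\gamma|\le1$, we have $\|\Theta^*\|\le2\sum_i\|\phi_i\|^2\le\Lambda$.

In step 1, the point $x$ is positive, so $M_{\Theta^*}(x)\succeq I$. Therefore
$$\langle\Theta^*-\Theta,G\rangle=v^\top M_{\Theta^*}(x)v-v^\top M_\Theta(x)v\ge1.$$

In step 3, we have $w_i\cdot x'+b_i-\gamma\le-2y_i(x)$ for every $i$. Therefore
$$\langle\Theta^*-\Theta,G\rangle=h_x(x')-\psi(x)^\top M_{\Theta^*}(x')\psi(x)\ge h_x(x')-1+2\sum_iy_i(x)\,q_i(y(x))^2.$$
The value $h_x(x')$ is always at least $-\sqrt2\Lambda$, and it is negative with probability below $1/(3\Lambda)$. So its mean is at least $-1/2$. By (4), $\mathbb E\langle\Theta^*-\Theta,G\rangle\ge1/2$.

Scaling down is a projection onto a ball containing $\Theta^*$, so it cannot increase the distance to $\Theta^*$. Conditioned on the past, each update thus decreases $\|\Theta^*-\Theta\|^2$ in expectation by at least $2\cdot\frac14\cdot\frac12-\frac2{16}=\frac18$. This quantity is nonnegative and starts at no more than $\Lambda^2$. Without the cutoff, the expected number of updates is therefore at most $8\Lambda^2$. Markov's inequality bounds the failure probability by $1/2$.

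*Size and implementation.* Let $V$ be the span of the vectors $\psi(x_1),\psi(x_2),\dots$ used so far in step 3. Inductively, every operator $\Theta u$ has its range in $V$. Indeed, this makes $M_\Theta(x)$ the identity on $V^\perp$, so the vector in step 1 can be chosen in $V$.

It follows that $K_\Theta$ is defined by the matrix with entries $\psi(x_j)^\top M_\Theta(z)\psi(x_l)$. These entries are affine in $z$, and the order of the matrix is at most the number of updates.

We store $\Theta$ as a weighted list of its updates, and vectors of $V$ as combinations of the $\psi(x_j)$. All inner products are then computed from
$$\langle\psi(x),\psi(z)\rangle=\frac1{D+1}\sum_{j=0}^D(\bar x\cdot\bar z)^j.$$
Symmetric Gaussian elimination performs the test in step 1 and finds $v$ deterministically. So each iteration takes time $dnB^{O(1)}$. Finally, an update is determined by the earlier updates and by the labelled point it uses. The sequence of these points is the required compression. ∎

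For the first item of Theorem 4.1, the certificates will come from Lemma 3.3. For the second we use a construction of Newman's type.

**Lemma 4.3.** *Every nonempty set of negative points has a $(D,B)$-certificate with $D=O(t\log t\log(1/\gamma))$ and $B=\gamma^{-O(D)}$.*

*Proof.* Let $J=\lceil\frac12\log_2(1/\kappa)\rceil$ and $h=\lceil\log_2(2t+1)\rceil$. Let $c$ range over $1,\frac12,\dots,2^{-(J-1)}$, all of which are at least $\sqrt\kappa$. Put
$$A(s)=\prod_c(s^2+cs+c^2)^h.$$
Define real polynomials $U,V,W$ by
$$U(s^2)=\frac{A(s)^2-A(-s)^2}{2s},\qquad V(s^2)=A(s)A(-s),\qquad W(s^2)=\frac{A(s)^2+A(-s)^2}2.$$
Both $U$ and $V$ have degree at most $2hJ$ and $\|\cdot\|_1$-norm at most $9^{hJ}$. For every real $y$,
$$V(y)=\prod_c(y^2+c^2y+c^4)^h\ge v_0:=(3\kappa^2/4)^{hJ}.$$
Let $f(y)=yU(y)^2/V(y)^2$. The polynomial identity $yU^2+V^2=W^2$ shows that $f\ge-1$ everywhere.

Now let $y=s^2$ with $\sqrt\kappa\le s\le1$. Every ratio $(s^2+cs+c^2)/(s^2-cs+c^2)$ is at least $1$. Some $c$ satisfies $c/2\le s\le c$, and its ratio is at least $2$. Hence $\rho=A(s)/A(-s)\ge2^h\ge2t+1$, and
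$$f(y)=\Big(\frac{\rho-1/\rho}2\Big)^2\ge t^2.$$

Take $q_i=v_0^{-t}\,U(y_i)\prod_{j\ne i}V(y_j)$. At every negative point,
$$\sum_iy_iq_i^2=\prod_j\Big(\frac{V(y_j)}{v_0}\Big)^2\cdot\sum_if(y_i)\ge t^2-(t-1)\ge1.$$
The degrees are at most $D=2thJ$, and $\sum_i\|q_i\|_1^2\le B:=t(12/\kappa^2)^{D}$. ∎

**Proof of Theorem 4.1.** We cover the negative points greedily, as in [GKKN]. Let $N$ be the set of those that remain. In each round we call Lemma 4.2 on sets $C\subseteq N$ with $|C|\ge|N|/B$ until a call succeeds. We keep the resulting spectrahedron and delete the returned points from $N$.

A round deletes at least $|N|/(6B^3)$ points, so there are $O(B^3\log n)$ rounds. The intersection of the kept spectrahedra separates $S$ with gap $\gamma$. Its order and compression size are $O(B^7\log n)$. It remains to choose $C$, $D$ and $B$.

For the second item, take $C=N$ and the parameters of Lemma 4.3. Each call succeeds with probability at least $1/2$, and the bounds follow.

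For the first item, take $D,q,p$ from Lemma 3.3, and put
$$R=\alpha^2\gamma\le1,\qquad\lambda^2=12D/R^2,\qquad B=4\cdot64^DR^{-2D-1}.$$
In each trial, draw $g\sim N(0,I)$ and let $C=\{x\in N:g\cdot\bar x\ge0\}$. Call Lemma 4.2 if $|C|\ge|N|/B$.

To analyse a trial, fix $i$ such that $y_i\ge\kappa$ on at least $|N|/t$ points of $N$, and let
$$Z=\frac1{|N|}\sum_{x\in C}p\big(y_i(x)/R\big).$$
Every summand is at most $p(1/R)\le B/4$, so $Z\le B|C|/(4|N|)\le B/4$.

Suppose first that $g\sim N(\lambda a_i,I)$. Using (1) and Lemma 3.3, we bound the quantity $\Pr[x\in C]\cdot p(y_i(x)/R)$ for each $x\in N$.

- If $y_i(x)\ge\kappa$, then $y_i(x)/R\ge1/(2\alpha^2)$, and the quantity is at least $t^2/2\ge t$.
- If $0\le y_i(x)<\kappa$, it is nonnegative.
- If $y_i(x)<0$, then $\Pr[x\in C]\le\frac12e^{-\lambda^2y_i(x)^2/2}=\frac12e^{-6D(y_i(x)/R)^2}$, so it is at least $-1/2$.

Hence $\mathbb EZ\ge1/2$, and (2) gives $\Pr[Z\ge1/4]\ge1/B$. By Lemma 2.2, the event $Z\ge1/4$ has probability at least $B^{-2}e^{-\lambda^2}$ in the actual trial.

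On this event, $|C|\ge|N|/B$, and the average of $p(y_i/R)$ over $C$ is at least $1/4$. Take $q_i=2R^{-1/2}q(y_i/R)$, and $q_j=0$ for $j\ne i$. Then $y_iq_i^2=4p(y_i/R)$ and $\|q_i\|_1^2\le B$, so this is a $(D,B)$-certificate for $C$. A round therefore takes at most $2B^2e^{\lambda^2}$ trials in expectation.

Finally, $D=O(\alpha\log t)$ gives
$$\lambda^2=O\Big(\frac{\log t}{\alpha^3\gamma^2}\Big),\qquad\log B=O\big(D\log(2/R)\big)=O(\lambda^2).$$
These are the stated bounds on $T$ and $s$. ∎

We now run this algorithm on a random sample. The second part of Lemma 2.1 yields the following.

**Theorem 4.4.** *Let $s$ and $T$ be as in either item of Theorem 4.1. Then $\gamma$-fat $t$-polyhedra can be learned from*
$$m=O\Big(\frac s\varepsilon\log^2\frac s\varepsilon+\frac1\varepsilon\log\frac1\delta\Big)$$
*examples in time $T\cdot dm\log m$. The hypothesis is a spectrahedron of order at most $s\log m$ that separates the sample with gap $\gamma$. In particular, a convex hypothesis can be learned in time $\tilde O(d/\varepsilon)\cdot t^{O(1/\sqrt\gamma)}$.*

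## 5 Conclusions and future directions

For general statistical queries, we have shown near-optimality only at the fast end of the curve, where a factor $\log(1/\gamma)$ remains in the exponent. In the interior, an algorithm that exploits the unlabelled distribution might beat the cubic law, since Theorem 3.1 excludes this only for correlational queries. We also do not know whether a convex hypothesis can attain the sample size of Theorem 3.2 for every $\alpha$.
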